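# A sharp memory threshold for the conjugate functional gain SMO algorithm for LS-SVM model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate functional gain sequential minimal optimization (SMO) algorithm trains the least squares support vector machine (LS-SVM) by making each search direction conjugate to the previous one. We study how much can be gained by using the previous $m$ directions instead. With $n$ samples and $m\ge n-2$, the algorithm terminates within $n-1$ iterations for every penalty parameter $\gamma$. We prove that the whole worst-case advantage is lost when one direction fewer is stored. For bounded kernels and bounded real targets, a fixed tolerance $\epsilon\le10^{-3}$, every $m\le n-3$ and $\gamma\ge C(m+1)$, the worst-case number of iterations is $\Theta(n\gamma)$, as it is without conjugation. All constants are independent of $m$ and $n$. For the RBF kernel, we prove a lower bound $c_m\gamma^{1/3}$ for $1\le m\le n-3$, large $\gamma$ and tolerances $\epsilon\le c_m$. The results assume exact arithmetic and hold for every way of breaking ties.

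**Keywords** LS-SVM model · Sequential minimal optimization · Conjugate direction · Limited memory · Lower bound

## 1 Introduction

The least squares support vector machine (abbreviated as LS-SVM) of Suykens and Vandewalle [1] is a kernel model for classification and regression. Its dual problem is a strictly convex quadratic program with one equality constraint. Suykens et al. [2] and Chu et al. [3] solved it by the conjugate gradient (abbreviated as CG) method. CG terminates finitely, but each of its iterations reads the whole kernel matrix.

Sequential minimal optimization (abbreviated as SMO), due to Platt [4], reads only two columns per iteration. Keerthi and Shevade [5] adapted it to the LS-SVM. López and Suykens [6] added the second-order selection rule of Fan et al. [7], and Bo et al. [8] introduced the functional gain SMO (abbreviated as FGSMO). Linear convergence of SMO-type algorithms was studied by Chen et al. [9] and by List and Simon [10].

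Torres-Barrán et al. [11] combined the two approaches for the standard SVM by conjugating each SMO direction against the preceding search direction. Yu, Ma and Li [12] developed the conjugate functional gain SMO (abbreviated as CFGSMO) for the LS-SVM. They proved convergence, showed that a conjugate step gains at least as much as a plain step from the same point, and reported the largest savings for large penalty parameters $\gamma$.

In CG, conjugacy to the last direction implies conjugacy to all earlier ones. This fails for SMO directions, so the natural way to strengthen CFGSMO is to store the last $m$ directions. With $n$ samples, $m=n-2$ restores finite termination. One might expect the worst-case iteration count to improve gradually as $m$ approaches this value.

We show that it does not. For bounded data, a fixed small tolerance and $\gamma\ge C(m+1)$, the count is $\Theta(n\gamma)$ uniformly over $0\le m\le n-3$, and it falls to at most $n-1$ at $m=n-2$ (Theorem 5.1). For the RBF kernel and sufficiently small tolerances, the same threshold separates bounded from unbounded dependence on $\gamma$ among all $m\ge1$ (Theorem 5.2). The main difficulty is the case $m=n-3$. There, every iterate after the start-up phase minimizes the dual function over a whole hyperplane of the feasible space, and yet progress has to remain slow.

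Section 2 recalls the model, and Sect. 3 describes the algorithms and earlier lower bounds. The hard instances are built in Sect. 4. Section 5 proves the iteration bounds, and Sect. 6 concludes. Table 1 collects the notation.

**Table 1** Notation table

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $n$ | Sample size | $\gamma,\epsilon$ | Penalty parameter, tolerance |
| $m$ | Number of stored directions | $N$ | $m+1$ |
| $G$ | Dual gradient | $V,\mathcal E$ | KKT violation, dual error |
| $h,s$ | Pair direction, conjugate direction | $S(i,j)$ | Score of a pair |
| $e_i$ | Unit vectors of $\mathbb R^n$ | $d_0,\dots,d_N$ | Unit vectors of $\mathbb R^{N+1}$ |

## 2 Preliminaries of the LS-SVM model

Let $K$ be the kernel matrix of a training set $\{(x_i,y_i)\}_{i=1}^n$ with real targets, and let $\widetilde K=K+\gamma^{-1}I$. The dual problem is

$$\min_\alpha\ \mathcal D(\alpha)=\tfrac12\alpha^T\widetilde K\alpha-y^T\alpha\qquad\text{s.t.}\quad \mathbf 1^T\alpha=0. \tag{1}$$

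Its gradient is $G=\widetilde K\alpha-y$. A feasible point equals the optimal solution $\alpha^*$ exactly when $G$ is a multiple of $\mathbf 1$. We write

$$V=\max_iG_i-\min_iG_i,\qquad \mathcal E=\mathcal D(\alpha)-\mathcal D(\alpha^*)=\tfrac12\|\alpha-\alpha^*\|_{\widetilde K}^2 .$$

As in [12], training starts at $\alpha^0=0$ and stops when $V\le\epsilon$. The experiments in [12] use $\epsilon=10^{-3}$.

An instance is *normalized* if $K$ is positive semi-definite, $K_{ii}\le1$ and $|y_i|\le1$ for all $i$. Every such $K$ is the linear kernel matrix of some points in a unit ball.

## 3 Related works of the LS-SVM solution

### 3.1 Functional gain SMO

An exact line search along $h_{ij}=e_i-e_j$ decreases $\mathcal D$ by half of the score

$$S(i,j)=\frac{(G_i-G_j)^2}{h_{ij}^T\widetilde Kh_{ij}} .$$

We call the denominator the curvature of the pair. The functional gain rule [8] selects

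$$i\in\arg\max_l|G_l|,\qquad j\in\arg\max_{l\ne i}S(i,l). \tag{2}$$

We call $i$ the first index and $j$ its partner.

### 3.2 Conjugate functional gain SMO with memory $m$

**Algorithm 1** CFGSMO($m$)

Set $\alpha^0=0$. For $k=0,1,\dots$, while $V>\epsilon$:

1. Select $(i,j)$ by (2), and put $h_k=h_{ij}$.
2. Compute $\displaystyle s_k=h_k-\sum_{l=\max(0,k-m)}^{k-1}\frac{s_l^T\widetilde Kh_k}{s_l^T\widetilde Ks_l}\,s_l$.
3. Update $\displaystyle\alpha^{k+1}=\alpha^k-\frac{G(\alpha^k)^Ts_k}{s_k^T\widetilde Ks_k}\,s_k$.

The case $m=0$ is FGSMO, and $m=1$ is the CFGSMO iteration (20)–(25) of [12]. Truncated conjugation of this kind is also used in flexible CG [13] and gradient pursuit [14], and a related affine search is used for the Kaczmarz method [15].

Multiplying $\widetilde K$ by a positive constant changes neither the selected pairs nor the gradients. Multiplying $y$ by a positive constant preserves the pairs and scales the gradients.

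### 3.3 Lower bounds for truncated conjugation

The closest result known to us is that of Knyazev and Lashuk [16]. They showed that CG with variable preconditioning can be as slow as steepest descent for any memory. Their adversary chooses a new preconditioner at every step, and their theorem assumes that the dimension exceeds the number of steps. Draganescu and Spinu [17] studied linear systems on which Orthomin($k$) has the rate of Orthomin(1). Kuruzov et al. [18] proved memory lower bounds for subspace methods on non-quadratic strongly convex functions.

In [16, 18], the trajectory is arranged so that the stored directions have no effect on the step. Lemma 5.3 borrows this idea, but it only reaches $m<\lfloor n/4\rfloor$. Going up to $m=n-3$ requires a different construction, in which one fixed matrix makes rule (2) choose bad pairs for far more than $n$ iterations.

## 4 The proposed hard instances

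Let $N=m+1\ge2$ and, for now, $n=N+2$. After $N$ iterations, the last $N$ directions and the error $\alpha^k-\alpha^*$ form a conjugate basis of the feasible space (Lemma 5.1). The next direction therefore lies in the plane spanned by the error and the direction just discarded. We will make it almost equal to the discarded direction. The algorithm then cycles through an almost fixed basis, and rule (2) essentially determines only the step lengths. We design the data so that each sweep through this basis undoes the previous sweep.

### 4.1 Traps

Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$. The *position* of iteration $k$ is $t=(k\bmod N)+1$. The *reference orbit* starts at $\bar u^0=(1,\dots,1)$, and $\bar u^{k+1}$ is obtained from $\bar u^k$ by switching coordinate $t$ between $1$ and $0$. Thus *closing sweeps*, which set coordinates $1,\dots,N$ to $0$ in turn, alternate with *opening sweeps*, which set them back to $1$. Coordinate $0$ always equals $1$.

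Let $F\in\mathbb R^{(N+2)\times(N+1)}$ have rows $F_i$, with $[\mathbf 1,F]$ invertible, and let $w_1,\dots,w_N>0$. Put

$$g(u)=Fu,\qquad p_i=\sum_{t=1}^N\sqrt{w_t}\,F_{it}\,d_t .$$

A pair is *eligible* at $\bar u^k$ if rule (2) can select it when the gradient is $g(\bar u^k)$ and the curvatures are $\|p_i-p_j\|_2^2$.

**Definition 4.1** For $L\ge1$, we call $(F,w)$ an *$L$-trap* if the following conditions hold.

- **(T1)** $\|F_i\|_1\le L$, $\ 1/L\le w_t\le L$, and $\|p_i-p_j\|_2\ge1/L$ for $i\ne j$.
- **(T2)** At every $\bar u^k$, in each maximization defining the eligible pairs, every non-maximizer is at least $1/L$ below the maximum.
- **(T3)** Let $(i,j)$ be eligible at $\bar u^k$, let $t$ be the position, and put $a=F_i-F_j$. Then $a^T\bar u^{k+1}=0$ and $|a_t|\ge1/L$. In a closing sweep, also $a_l=0$ for $l=0$ and for $l>t$.
- **(T4)** For the same $a$ and $t\ge3$, we have $|a_{t-1}|\le(1-1/L)|a_t|+L/N$, and $|a_l|\le L/N$ for $2\le l\le t-2$.

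Note that $a^T\bar u^{k+1}=0$ implies $|a_t|=|g_i(\bar u^k)-g_j(\bar u^k)|$. For $0<\delta\le1$, the *trap problem* is (1) with

$$\widetilde K=FWF^T+\mathbf 1\mathbf 1^T,\qquad W=\operatorname{diag}(\delta^2,w_1,\dots,w_N),\qquad y=-F\bar u^0. \tag{3}$$

It will be rescaled to a normalized instance in Sect. 5.

### 4.2 A simple trap

Name the samples $O,1,\dots,N,Z$. Take all $w_t=1$, and define $F$ by

$$\begin{aligned}
g_O&=17u_0, & g_t&=17u_0+5u_{t-1}-10u_t\quad(2\le t\le N),\\
g_1&=17u_0-5u_1, & g_Z&=28u_0-16u_1-12u_N .
\end{aligned} \tag{4}$$

**Lemma 4.1** *For every $N\ge2$, (4) is an $L$-trap for some $L$ depending on $N$. Along the reference orbit, $\min g\ge0$, $\max g\ge17$ and $\max g-\min g\ge10$.*

*Proof* If all $g_i(u)$ are equal, then successively $u_1=0,\dots,u_N=0$ and $u_0=0$. Hence $[\mathbf 1,F]$ is invertible.

For distinct $t,l\in\{2,\dots,N\}$, the squared distances between the vectors $p_i$ are as follows.

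| Pair | $O,1$ | $O,t$ | $O,Z$ | $1,t$ | $t,l$ | $1,Z$ | $t,Z$ |
|---|---|---|---|---|---|---|---|
| Squared distance | 25 | 125 | 400 | 150 or 200 | 250 or 350 | 265 | $\ge285$ |

They give the selections in Table 2.

**Table 2** Eligible pairs of the simple trap

| Sweep, position | Values of $g-17$ before the step | First index | Partner and its score | Other scores |
|---|---|---|---|---|
| closing, $t=1$ | $0$ at $O$; $-17$ at $Z$; $-5$ elsewhere | $O$ | $1$; score $1$ | $\le289/400$ |
| closing, $t\ge2$ | $0$ at $O,1,\dots,t-1$; $-10$ at $t$; $-1$ at $Z$; $-5$ elsewhere | any of $O,1,\dots,t-1$ | $t$; score $\ge2/7$ | $\le1/5$ |
| opening, $t=1$ | $11$ at $Z$; $0$ elsewhere | $Z$ | $1$; score $121/265$ | $\le121/285$ |
| opening, $t\ge2$ | $5$ at $t$; $-5$ at $1,\dots,t-1,Z$; $0$ elsewhere | $t$ | $1$; score $\ge1/2$ | $\le2/5$ |

In each row, switching $u_t$ makes the two selected values equal. In the closing rows, their difference involves only $u_1,\dots,u_t$. This is (T3). The orbit is finite, so the remaining conditions hold for large $L$. □

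### 4.3 A balanced trap

The simple trap will give growth in $\gamma$ for each fixed $m$. To obtain the sharp factor $n$, we need $L$ to be independent of $N$, and the smallest eigenvalue in (3) to be at least of order $N\delta^2$. For this purpose we spread the near-dependence among the rows of $F$ evenly over two large groups of samples.

Let $N$ be large, $J=\lfloor N/2\rfloor$ and $\Lambda=1000$. The samples are $P,Q,R$ and the *chain samples* $2,\dots,N$. Put $v_i=-1$ for $i\in\{Q,R,2,\dots,J\}$ and $v_i=1$ otherwise. Let

$$\omega_t=\frac1{2(J-1)}\quad(2\le t\le J),\qquad \omega_t=\frac1{2(N-J)}\quad(J<t\le N),$$

and let $\omega$ vanish at every other index. Then $\sum\omega_i=1$ and $\sum\omega_iv_i=0$. Define $b_t$ and $\mu_t$ successively for $t=1,\dots,N$ by the linear equations

$$\mu_t=1+\sum_{l\le t}\omega_lb_l-\Lambda\omega_{t+1},\qquad
b_t=\begin{cases}2\mu_t,&t\le J,\\ 2\mu_t-b_1,&t>J.\end{cases} \tag{5}$$

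The matrix $F$ is given by

$$\begin{gathered}
H_P=0,\quad H_Q=b_1u_1,\quad H_R=500u_1,\quad H_t=v_t\big(\Lambda u_{t-1}-(\Lambda+b_t)u_t\big),\\
\mu(u)=u_0-\sum_{t=2}^N\omega_tv_tH_t(u),\qquad g_i(u)=H_i(u)+v_i\mu(u)+u_0 .
\end{gathered} \tag{6}$$

The weights are $w_1=16$, $w_2=w_J=\Lambda^{-2}$, and $w_t=1$ otherwise.

Below, $o(1)$ refers to $N\to\infty$, uniformly in $t$. Subtracting consecutive equations in (5) gives $b_t=b_{t-1}/(1-2\omega_t)$, except at $t=J,J+1,N$. At $J$ and $N$ there is an additional $O(1/N)$ term, and $b_{J+1}=b_J-b_1+O(1/N)$. Hence

$$b_1,b_2\to2,\qquad b_J\to2e,\qquad b_{J+1}\to2(e-1),\qquad b_N\to2e(e-1).$$

Consequently $\mu_N\to1+e(e-1)\approx5.67$, and for large $N$,

$$1.9\le b_t\le10,\qquad 1-o(1)\le\mu_t\le\mu_N+o(1),\qquad \mu_t\ge2\ \text{ for }t\ge J. \tag{7}$$

**Lemma 4.2** *There is an absolute constant $c_1>0$ such that, for all large $N$, the matrix $[\mathbf 1,F]$ defined by (6) is invertible, and the matrix in (3) satisfies $\widetilde K\succeq c_1N\delta^2I$ whenever $\delta\le1/N$.*

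*Proof* Take any $\alpha\in\mathbb R^{N+2}$. Put $f=F^T\alpha$, $r=\mathbf 1^T\alpha$ and $\beta_i=\alpha_i-(v^T\alpha)\omega_iv_i$. Then $v^T\alpha=f_0-r$, $\ v^T\beta=0$ and $\mathbf 1^T\beta=r$.

By (6), $f_t$ is the coefficient of $u_t$ in $\sum_i\beta_iH_i$ for every $t\ge1$. With $\beta_{N+1}=0$, this gives

$$(\Lambda+1)|\beta_t|\le|f_t|+\Lambda|\beta_{t+1}|\qquad(2\le t\le N).$$

The triangle inequality in $\ell_2$ yields $\sum_{t\ge2}\beta_t^2\le\sum_{t\ge2}f_t^2$. The other three entries of $\beta$ are determined by

$$\beta_P=\frac r2-\sum_{t>J}\beta_t,\qquad \beta_Q+\beta_R=\frac r2-\sum_{2\le t\le J}\beta_t,\qquad b_1\beta_Q+500\beta_R=f_1+\Lambda\beta_2 .$$

Since $\|\omega\|_2^2=O(1/N)$, the Cauchy inequality gives, with an absolute constant $C$,

$$\|\alpha\|_2^2\le CN\Big(r^2+\sum_{t\ge1}w_tf_t^2\Big)+\frac CNf_0^2 .$$

This proves invertibility. If $\delta\le1/N$, the right side is at most $C(N\delta^2)^{-1}\alpha^T\widetilde K\alpha$. □

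**Lemma 4.3** *There are absolute constants $L$ and $N_0$ such that (6) is an $L$-trap for every $N\ge N_0$. Moreover, $\|g(\bar u^0)\|_\infty\le501$, and $\max g-\min g\ge2$ along the reference orbit.*

*Proof* We first record the values on the orbit. After position $t$, we have $\mu=\mu_t$ in an opening sweep and $\mu=1+\mu_N-\mu_t$ in a closing sweep. Thus $1-o(1)\le\mu\le6$ throughout. Before a step at position $t\ge2$,

$$g_t-1=v_t(\Lambda+\mu)\ \text{ (opening)},\qquad g_t-1=-v_t(\Lambda+b_t-\mu)\ \text{ (closing)},$$

so $990\le|g_t-1|\le1010$. When $u_1=1$, we have $g_R-1=500-\mu$. In all other cases $|g_i-1|\le10$, because $H_l\in\{0,-v_lb_l\}$ for the other chain samples.

Next we record the geometry. The coefficients of $u_1,\dots,u_N$ in $\mu$ are $O(1/N)$, so $\mu$ contributes $O(N^{-1/2})$ in norm to each $p_i$. Every comparison of scores below has a margin independent of $N$, and we therefore omit $o(1)$ terms. With $\kappa=1.002$,

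$$p_P=0,\qquad p_Q=8d_1,\qquad p_R=2000d_1,\qquad p_2=-4000d_1+\kappa d_2 .$$

For $t\ge3$, the vector $p_t$ is orthogonal to $d_1$, and $\Lambda^2\le\|p_t\|_2^2\le2.03\Lambda^2$. Distinct chain vectors have nonpositive inner products, except that $p_J^Tp_{J+1}\le1.01$. Hence

$$\|p_t-p_l\|_2^2\ge\|p_t\|_2^2+0.99\Lambda^2 \tag{8}$$

for distinct chain samples. Condition (T1) follows. We now find the eligible pairs.

*Closing, $t=1$.* The first index is $R$, and $\mu=\mu_N>5$. Its score with $Q$ is $1/16$. Its score with $P$ is at most $490^2/2000^2<0.061$, and with a chain sample at most $510^2/(5\Lambda^2)<0.053$. The partner is $Q$.

*Opening, $t=1$.* Here $g=v+\mathbf 1$, so any $i$ with $v_i=1$ may be the first index. Its partner is the nearest sample with $v_j=-1$. The squared distance to $Q$ is $\|p_i\|_2^2+64$, and to any other such sample it is at least $\|p_i\|_2^2+0.99\Lambda^2$. The partner is $Q$.

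*Position $t=2$.* The first index is $2$. By (8), other chain samples score at most $1020^2/(16.99\Lambda^2)<0.062$. In an opening sweep, the scores of $P,Q,R$ are respectively

$$\frac{1002^2}{4000^2+\kappa^2}>\frac1{16},\qquad \frac{1002^2}{4008^2+\kappa^2}<\frac1{16},\qquad \frac{1500^2}{6000^2+\kappa^2}<\frac1{16},$$

so the partner is $P$. In a closing sweep we have $\mu>5$. Then $Q$ scores $1002^2/(4008^2+\kappa^2)>0.0624$, while $P$ scores at most $992^2/4000^2<0.062$ and $R$ less than $0.03$. The partner is $Q$.

*Position $t\ge3$.* The first index is $t$. Put $X=\|p_t\|_2^2$. The score of $P$ is at least $0.96\Lambda^2/X$. Another chain sample scores at most $1020^2/(X+0.99\Lambda^2)$, and $R$ scores at most $1510^2/(X+4\Lambda^2)$. Both bounds are below $0.77\Lambda^2/X$.

It remains to compare $P$ and $Q$. Their curvatures are $X$ and $X+64$, and $g_P-g_Q=2\mu-b_1u_1$.

- For opening with $t\le J$, or closing with $t>J$, we have $g_t\le-989$ and $g_P-g_Q\ge-o(1)$. The smaller curvature makes $P$ the partner.
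- For opening with $t>J$, or closing with $t\le J$, we have $g_t\ge991$ and, by (7), $g_P-g_Q\ge1.9$. The numerator for $Q$ exceeds that for $P$ by a factor of at least $1.003>1+64/X$. The partner is $Q$.

This proves (T2) and the stated bounds on $g$.

Every closing pair has $v_i=v_j$. Thus $g_i-g_j=H_i-H_j$, which involves only $u_1,\dots,u_t$ and vanishes after the step. After an opening step with $t\le J$, the two selected values of $g-1$ are $b_t-\mu_t$ and $\mu_t$. For $t>J$, they are $\mu_t-b_t$ and $b_1-\mu_t$. In both cases they agree by (5). Before the step they differ by at least $2$, so (T3) holds.

Finally, for $t\ge3$ we have $|a_t|=\Lambda+b_t+O(1/N)$, $\ |a_{t-1}|=\Lambda+O(1/N)$, and $a_l=O(1/N)$ for $2\le l\le t-2$. This gives (T4). □

## 5 Convergence

We first prove the upper bounds, which use standard arguments. We then show that the algorithm follows the reference orbit of a trap for a long time. Subscripts on $V$ and $\mathcal E$ denote the iteration.

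### 5.1 Upper bounds

The first lemma is the usual local conjugacy property; compare [16, Lemma 3.2].

**Lemma 5.1** *Any $m+1$ or fewer consecutive directions of Algorithm 1 are nonzero and pairwise $\widetilde K$-orthogonal. The error $\alpha^{k+1}-\alpha^*$ is $\widetilde K$-orthogonal to $s_l$ for $\max(0,k-m)\le l\le k$. Each iteration gains at least half the score of its pair.*

*Proof* We use induction on $k$. The stored directions are orthogonal to each other and to $\alpha^k-\alpha^*$. Hence $s_k$ is the projection of $h_k$ onto their orthogonal complement. It follows that $G^Ts_k=G^Th_k\ne0$ and $\|s_k\|_{\widetilde K}\le\|h_k\|_{\widetilde K}$. The line search makes the error orthogonal to $s_k$ and preserves its orthogonality to the stored directions. The gain is $(G^Th_k)^2/(2\|s_k\|_{\widetilde K}^2)$. □

**Lemma 5.2** *Let $0<\epsilon\le1$ and $\Gamma=n(\gamma+\frac12)$. On a normalized instance, CFGSMO($m$) stops within $\Gamma(1+2\ln(2/\epsilon))+1$ iterations for every $m$. If $m\ge n-2$, it stops within $n-1$ iterations.*

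*Proof* Put $r=\alpha-\alpha^*$. Since $\mathbf 1^Tr=0$,

$$\|r\|_{\widetilde K}^2=G^Tr\le\tfrac12V\|r\|_1\le\tfrac12V\sqrt{n\gamma}\,\|r\|_{\widetilde K}.$$

Thus $\mathcal E\le n\gamma V^2/8$. The first index in (2) is an extreme of $G$, and the opposite extreme is a candidate partner. All curvatures are at most $4+2/\gamma$. By Lemma 5.1, each iteration gains at least

$$\frac{V^2}{8+4/\gamma}=\frac{n\gamma V^2}{8\Gamma}\ge\frac{\mathcal E}{\Gamma}.$$

As $V_0\le2$, after $\lceil2\Gamma\ln(2/\epsilon)\rceil$ iterations we have $\mathcal E\le n\gamma\epsilon^2/8$. At most $\Gamma$ further iterations can have $V>\epsilon$.

If $m\ge n-2$, the error after $n-1$ iterations is orthogonal to a basis of the feasible space, so it is zero. □

### 5.2 Lower bounds

In the next two lemmas the stopping test is ignored.

**Lemma 5.3** *Let $m<\nu:=\lfloor n/4\rfloor$ and $\varrho=\gamma/(\gamma+2)$. There is a normalized instance on which $V_k=2\varrho^{k/\nu}$ and $\mathcal E_k=\varrho^{2k/\nu}\mathcal E_0$ for all $k$.*

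*Proof* Use the linear kernel. Place the four points $(\pm\frac12,\pm\frac{\sqrt3}2)$ in each of $\nu$ orthogonal planes. Let any remaining inputs be further orthogonal unit vectors. In each block, let $h$ and $h'$ be the pair directions of the two short sides, equally oriented. Then

$$\widetilde Kh=(\tfrac12+\gamma^{-1})h+\tfrac12h',$$

and the same identity holds with $h$ and $h'$ exchanged. Give block $l=0,\dots,\nu-1$ the targets $\varrho^{l/\nu}h$, and give the remaining samples target zero.

Suppose a block has gradient $\pm rh$ and has the largest amplitude $r$. Rule (2) selects $h$, because its score is $4r^2/(1+2/\gamma)$ and every competing score is at most $4r^2/(2+2/\gamma)$. A line search along $h$ changes the block gradient to $\mp\varrho rh'$.

By induction, the blocks are visited cyclically, and the largest amplitude at iteration $k$ is $\varrho^{k/\nu}$. Indeed, the $m$ stored directions lie in other blocks, so $s_k=h_k$. The dual error is a fixed multiple of the sum of the squared amplitudes, and both formulas follow. □

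**Lemma 5.4** *For every $L$ there is $c>0$ with the following property. Let $(F,w)$ be an $L$-trap with $N\delta^2\le c$, and run CFGSMO($N-1$) on (3) with arbitrary tie-breaking. Put $z^k=\bar u^0+WF^T\alpha^k$. Then for all $k\le c/\delta^2$ we can write $z^k=\zeta_ku^k$ with $u^k_0=1$, where*

$$G(\alpha^k)=Fz^k,\qquad \tfrac12\le\zeta_k\le1+LN\delta^2,\qquad \|u^k-\bar u^k\|_\infty\le\frac1{4L},\qquad \mathcal E_k\ge\tfrac12\mathcal E_0 .$$

*Proof* In this proof, $C$ denotes constants depending only on $L$. Equip $\mathbb R^{N+1}$ with the inner product $\langle z,z'\rangle=z^TW^{-1}z'$ and its norm $\|\cdot\|$.

The map $\alpha\mapsto WF^T\alpha$ is an isometry from the feasible space, with the $\widetilde K$-norm, onto $\mathbb R^{N+1}$. It sends $h_{ij}$ to $Wa$, where $a=F_i-F_j$. We have $G=Fz$, and invertibility of $[\mathbf 1,F]$ shows that the optimum is $z=0$. Thus $z^k$ represents the error, and $\mathcal E_k=\frac12\|z^k\|^2$.

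By (T1) and (T2), there is $r\in(0,1/(4L)]$, depending only on $L$, with the following property. If $\delta\le r$ and $\|u-\bar u^k\|_\infty\le r$, then rule (2), applied to any positive multiple of $Fu$, selects a pair eligible at $\bar u^k$. We will choose $\eta>0$ small in terms of $L$ and $r$, and then $c$ small in terms of $L$, $r$ and $\eta$.

*Step 1: the first sweep.* We claim that for $k<N$ the direction is parallel to $d_{k+1}$ and $z^{k+1}=\bar u^{k+1}$. Inductively, the stored directions span $d_1,\dots,d_k$. By (T3), $Wa$ lies in the span of $d_1,\dots,d_{k+1}$ and has a nonzero last coefficient. Its projection is therefore parallel to $d_{k+1}$, and the line search sets that coordinate to zero.

We represent these directions by $q^k=d_{k+1}$.

*Step 2: the later iterations.* We prove by induction, within the stated range of $k$, that

$$\zeta_k>0,\qquad \|u^k-\bar u^k\|_\infty\le r,\qquad \|q^l-d_{(l\bmod N)+1}\|_\infty\le\eta/N\quad(l<k), \tag{9}$$

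where $q^l$ is a suitable multiple of direction $l$. Assume (9) up to some $k\ge N$, and let $t$ be the position of iteration $k$. The selected pair is eligible. Write $u=u^k$ and $q=q^{k-N}$.

By Lemma 5.1, $u$ and $q$ form an orthogonal basis of the orthogonal complement of the stored directions. By (T1), (T3) and (9), $|a^Tq|\ge1/L-2L\eta\ge1/(2L)$. Put

$$\tau=-\frac{a^Tu}{a^Tq},\qquad \theta=\frac{\|q\|^2}{\|u\|^2}.$$

Projecting $Wa$ onto the plane of $u$ and $q$, and then performing the line search, gives the exact formulas

$$q^k=q-\tau\theta u,\qquad z^{k+1}=\zeta_k\,\frac{u+\tau q}{1+\tau^2\theta},\qquad u^{k+1}=\frac{u+\tau q}{1+\tau q_0}. \tag{10}$$

Here $|\tau|\le C$ and $|\tau q_0|\le C\eta/N\le\frac12$, so $\zeta_{k+1}>0$. The relation $\langle q,u\rangle=0$ gives

$$|q_0|=\delta^2\Big|\sum_{l\ge1}q_lu_l/w_l\Big|\le C\delta^2 .$$

Hence $\|q\|^2\le C$. Since $\|u\|^2\ge\delta^{-2}$, we obtain $\theta\le C\delta^2$. Now (10) yields

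$$\|q^k-q^{k-N}\|_\infty\le C\delta^2,\qquad \|z^{k+1}\|^2\ge(1-C\delta^2)\|z^k\|^2, \tag{11}$$

$$\|u^{k+1}-u^k-\tau d_t\|_\infty\le C\eta/N,\qquad a^Tu^{k+1}=0. \tag{12}$$

The vector $q^k$ arises from $d_t$ by $\lfloor k/N\rfloor$ updates of the form (11). Its distance from $d_t$ is therefore at most $Ck\delta^2/N\le Cc/N\le\eta/N$. Only the middle inequality of (9) remains to be proved for $k+1$.

*Step 3: the deviation is reset in every closing sweep.* Write $\xi=u-\bar u$, so that $\xi_0=0$. Consider any sweep after the first, up to and including iteration $k$. Let $E$ be the value of $\|\xi\|_\infty$ at its start, and let $\pi_t$ be the value of $|\xi_t|$ just after position $t$.

By (12), each coordinate moves by at most $C\eta$ in total during the steps of the sweep at which it is not active. Hence, just after position $t$,

$$|\xi_l|\le\pi_l+C\eta\quad(1\le l\le t),\qquad |\xi_l|\le E+C\eta\quad(l>t). \tag{13}$$

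At that moment $a^T\xi=0$, by (12) and (T3). Put $E'=\eta+E$ in an opening sweep. In a closing sweep, where $a_l=0$ for $l>t$, put $E'=\eta$. Solving $a^T\xi=0$ for $\xi_t$ and using (T1), (T3), (T4) and (13), we obtain

$$\pi_1\le CE',\qquad \pi_t\le\Big(1-\frac1L\Big)\pi_{t-1}+\frac CN\sum_{l<t}\pi_l+CE'\quad(t\ge2).$$

The contribution of $\xi_1$ has been absorbed into $CE'$. For $M_t=\max_{l\le t}\pi_l$, these inequalities imply

$$M_t\le\frac{CL}N\sum_{l<t}M_l+CLE',\qquad\text{and hence}\qquad M_t\le CLe^{CL}E'.$$

Thus there is $C_1\ge1$, depending only on $L$, such that $\|\xi\|_\infty\le C_1(\eta+E)$ throughout every sweep. At the end of a closing sweep we have the stronger bound $\|\xi\|_\infty\le C_1\eta$, regardless of $E$.

The first sweep ends with $\xi=0$. Therefore every opening sweep starts with $E\le C_1\eta$, every closing sweep starts with $E\le2C_1^2\eta$, and always $\|\xi\|_\infty\le3C_1^3\eta$. Choosing $\eta\le r/(3C_1^3)$ completes the induction.

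*Step 4: the size of the error.* The second inequality in (11) also holds in the first sweep. For small $c$ it gives

$$\|z^k\|^2\ge(1-Cc)\|z^0\|^2\ge\tfrac12\|z^0\|^2\ge\tfrac12\delta^{-2}.$$

Since $\|u^k\|^2\le\delta^{-2}+4LN\le2\delta^{-2}$, we get $\zeta_k\ge\frac12$. Finally, $\zeta_k^2\le\delta^2\|z^k\|^2\le\delta^2\|z^0\|^2\le1+LN\delta^2$. □

**Theorem 5.1** *There are absolute constants $c,C>0$ such that the following holds for $n\ge4$ and $0<\epsilon\le10^{-3}$. Let $T_m$ be the largest number of iterations of CFGSMO($m$) over normalized instances with $n$ samples and penalty parameter $\gamma$.*

1. *If $m\ge n-2$, then $T_m\le n-1$ for every $\gamma>0$.*
2. *If $0\le m\le n-3$ and $\gamma\ge C(m+1)$, then*
$$c\,n\gamma\le T_m\le n\big(\gamma+\tfrac12\big)\big(1+2\ln(2/\epsilon)\big)+1 .$$
*Moreover, there is a normalized instance on which, for every way of breaking ties, $V_k>10^{-3}$ and $\mathcal E_k\ge\frac12\mathcal E_0$ for all $k\le cn\gamma$.*

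*Proof* The upper bounds are Lemma 5.2. If $m<\nu=\lfloor n/4\rfloor$, use Lemma 5.3. For $k\le\nu\gamma/6$ we have $\varrho^{2k/\nu}\ge e^{-4k/(\nu\gamma)}>\frac12$, which proves the claim because $\nu\ge n/7$.

Otherwise, $N=m+1$ satisfies $N\ge2$, $N>n/4$ and $N+2\le n$. Enlarge $N_0$ so that Lemma 4.2 applies for $N\ge N_0$. Use the balanced trap if $N\ge N_0$ and the simple trap if $N<N_0$. Only finitely many simple traps occur, and each has $[\mathbf 1,F]$ invertible. Hence there are absolute constants $L$ and $c_1$ such that the chosen $(F,w)$ is an $L$-trap and

$$\widetilde K\succeq c_1N\delta^2I\qquad(\delta\le1/N).$$

Let $c_2$ be the constant of Lemma 5.4. That lemma gives $\|F(u^k-\bar u^k)\|_\infty\le\frac14$. Together with Lemmas 4.1 and 4.3, it follows that

$$V_k\ge\tfrac12\big(2-\tfrac12\big)=\tfrac34,\qquad \mathcal E_k\ge\tfrac12\mathcal E_0\qquad(k\le c_2/\delta^2),$$

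provided that $N\delta^2\le c_2$.

Add $n-N-2$ samples with target zero, and replace $\widetilde K$ by $\widetilde K_1=\operatorname{diag}(\widetilde K,MI)$. Here $M$ is a large absolute constant that bounds the diagonal of $\widetilde K$. The added gradient components are zero, so they never supply the first index. Their scores are $O(1/M)$. The best score among the trap samples is bounded below by an absolute positive constant, since $V_k\ge\frac34$ and the trap curvatures are bounded. For large $M$, the added samples are therefore never selected in this range of $k$.

Now set

$$\delta^2=\frac{M}{c_1N\gamma},\qquad K=\frac1M\widetilde K_1-\frac1\gamma I,$$

and divide the targets by $501$. If $\gamma\ge CN$ with $C$ large, then $\delta\le1/N$ and $N\delta^2\le c_2$. Also $K\succeq0$, $K_{ii}\le1$ and $|y_i|\le1$, so the instance is normalized. Its violation is at least $3/2004>10^{-3}$ for all

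$$k\le\frac{c_2}{\delta^2}=\frac{c_1c_2}{M}N\gamma .$$

The ratio $\mathcal E_k/\mathcal E_0$ is unchanged. Since $N>n/4$, the theorem follows. □

### 5.3 RBF kernel

The experiments in [12] use the RBF kernel $\exp(-\|x-x'\|_2^2/2\sigma^2)$. The simple trap can be realized exactly with this kernel, at the price of a smaller exponent of $\gamma$.

We use Schoenberg's criterion [19]: a symmetric matrix $A$ with zero diagonal is a matrix of squared Euclidean distances if and only if $\alpha^TA\alpha\le0$ whenever $\mathbf 1^T\alpha=0$.

**Theorem 5.2** *For every $m\ge1$ there is $c_m>0$ with the following property. For all $n\ge m+3$, $\sigma>0$, $\gamma\ge1/c_m$ and $0<\epsilon\le c_m$, there is a normalized RBF instance with $n$ samples on which CFGSMO($m$) takes at least $c_m\gamma^{1/3}$ iterations, for every way of breaking ties.*

*Proof* Constants in this proof may depend on $m$. Rescaling the inputs, we may take $\sigma=1$. Use the simple trap with $N=m+1$, and put

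$$E_{ij}=(F_i-F_j)^TW(F_i-F_j),\qquad \lambda=c_3\delta^4,\qquad \delta^6=C_3/\gamma .$$

We choose $c_3$ small, then $C_3$ large, and then take $\gamma$ large. For $i\ne j$, define

$$A_{ij}=-2\ln\big(1+\gamma^{-1}-\tfrac12\lambda E_{ij}\big)=\lambda E_{ij}+O(\lambda^2+\gamma^{-1}),$$

and put $A_{ii}=0$. If $\mathbf 1^T\alpha=0$, then $\alpha^TE\alpha=-2\alpha^TFWF^T\alpha\le-c\delta^2\|\alpha\|_2^2$. By our choice of parameters, $\lambda^2+\gamma^{-1}$ is an arbitrarily small multiple of $\lambda\delta^2$. Schoenberg's criterion therefore gives inputs with squared distances $A_{ij}$. Their regularized RBF matrix is exactly

$$\widetilde K=(1+\gamma^{-1})\mathbf 1\mathbf 1^T-\tfrac12\lambda E .$$

Take $y=-F\bar u^0-\chi_0\mathbf 1$, with a constant $\chi_0$ chosen below. On the feasible space, the dual function is $\lambda^{-1}$ times that of (3) evaluated at $\lambda\alpha$. Thus conjugation, line search and the choice of partner agree with those of the trap problem. We must check the first index, which is sensitive to a common shift of the gradient.

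Since $[\mathbf 1,F]$ is invertible, there is a vector $\psi$ such that $\frac12F_j^TWF_j-F_j^T\psi$ does not depend on $j$. Comparing samples $1,\dots,N$ with $O$ gives

$$\psi_1=-\tfrac52,\qquad \psi_t=\tfrac12\psi_{t-1}-\tfrac{25}4,\qquad\text{so that}\quad -\tfrac{25}2<\psi_t<0\quad(t\ge1).$$

Comparing $Z$ with $O$ gives

$$11\psi_0=200+\tfrac{495}2\delta^2+16\psi_1+12\psi_N\ge10 .$$

Hence $\psi_0$ is positive and bounded. With $z=\bar u^0+\lambda WF^T\alpha$, the gradient is

$$G=Fz+\chi\mathbf 1,\qquad \chi=\chi_0+\psi_0\,\frac{1-z_0}{\delta^2}+\sum_{t\ge1}\psi_t(1-z_t).$$

At the states described in Lemma 5.4, $z$ is bounded and $z_0\le1+LN\delta^2$. A sufficiently large constant $\chi_0$ therefore ensures $0\le\chi\le C\delta^{-2}$. By Lemma 4.1, the largest entry of $Fz$ exceeds $8$, and all its entries exceed $-1$. So the first index is a maximizer of $Fz$ both with and without the shift. By induction, the run is a run on the trap problem, and $V_k\ge4$ for $k\le c/\delta^2$.

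Add the remaining $n-N-2$ inputs with target zero, far from the trap inputs. The trap iterates lie in a bounded level set. We can therefore make the added gradient components at most $1$ in absolute value, and their curvatures with trap samples at least $1$. They never supply the first index, and their scores are at most $C\delta^{-4}$. The best trap score is at least $c/\lambda=c/(c_3\delta^4)$. These constants $c$ and $C$ do not depend on $c_3$, so for small $c_3$ the added samples are never selected.

Finally, divide $y$ by $\|y\|_\infty\le C$. The violation stays above a positive constant for $c/\delta^2$ iterations, and $\delta^{-2}=(\gamma/C_3)^{1/3}$. □

### 5.4 Short summary and discussion

The one-step comparison of [12, Lemma 5.1] remains true for every memory $m$. Under the assumptions of Theorem 5.1 and at a fixed tolerance, however, these larger gains improve the worst-case iteration count by at most a constant factor until $m=n-2$.

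The lower bound depends on the selection rule, and at $m=n-3\ge1$ it cannot be extended to arbitrary rules. To see this, use (2) for the first $n-1$ iterations and then repeat the first pair $h_0$. With $N=n-2$, the directions $s_0=h_0$ and $s_N$ both lie in the plane conjugate to $s_1,\dots,s_{N-1}$. They are not parallel, because the error before iteration $N$ is conjugate to $s_0$ but not to $s_N$. The repeated pair therefore produces the direction in this plane that is conjugate to $s_N$. This is the direction of the remaining error, so the problem is solved exactly within $n$ iterations.

## 6 Conclusion

For normalized instances, a fixed tolerance $\epsilon\le10^{-3}$ and $\gamma\ge C(m+1)$, CFGSMO with $m\le n-3$ stored directions has worst-case iteration count $\Theta(n\gamma)$. With $m\ge n-2$ it needs at most $n-1$ iterations. For the RBF kernel and sufficiently small tolerances, the count is likewise unbounded in $\gamma$ for every $1\le m\le n-3$.

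These results concern orders of growth. The constants in the trap argument are very poor, and the hard instances are specially built regression problems, so there is no conflict with the savings observed in [11, 12].

Several questions remain open. Lemma 5.3 shows that the factor $\ln(1/\epsilon)$ in the upper bound is necessary for $m<\lfloor n/4\rfloor$, but we have not proved this for larger $m$. We have also not determined the worst case when $m$ is close to $n$ and $\gamma$ is much smaller than $n$, the exact order for the RBF kernel, or the order for labels restricted to $\pm1$.
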